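# Optimal Twenty Questions under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy twenty questions, a learner identifies one of $M$ hypotheses from answers that pass through a known channel. Without privacy, the number of questions needed is asymptotically $\log M$ divided by the Shannon capacity. We study the problem when each answer comes from a different person, and the questions and final guess must be $\epsilon$-differentially private. Existing tools leave a gap in the leading constant, even for truthful yes/no answers. We close this gap for every finite channel and every $\epsilon$. First, we prove a lower bound for adaptive strategies in terms of an explicit private capacity $C_\epsilon$. Second, we give a private selection rule that avoids the factor two lost by the exponential mechanism. Third, we combine this rule with random non-adaptive questions and obtain the optimal query complexity $\log M/C_\epsilon+O(\sqrt{\log M})$. The same method shows that privately learning a $d$-bit parity from uniform examples takes $d/\log_2\frac{2}{1+e^{-\epsilon}}+O(\sqrt d)$ examples, and it gives the leading constant for sparse adaptive group testing. In contrast with the non-private case, binary search by comparisons cannot attain capacity.

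## 1 Introduction

Twenty questions with noisy answers is a basic model of active learning [Rényi, 1961; Jedynak et al., 2012]. A learner asks about an unknown hypothesis $\theta\in[M]$, receives answers corrupted by a channel $W$, and finally names $\theta$. The non-private problem is well understood. Each question yields at most the Shannon capacity of $W$, random questions attain this rate, and adaptivity does not improve it [Shannon, 1956, 1957]. The same constant governs several structured problems, including parity learning, sparse group testing and noisy binary search.

In surveys, crowdsourcing and label acquisition, the answers come from individuals. The final guess can reveal what a respondent said, and so can any later question chosen in light of that answer. Differential privacy (DP) [Dwork et al., 2006] limits both leaks. We consider a trusted learner who sees the answers and publishes its questions and guess.

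How much can such a learner extract from one answer? Take truthful yes/no answers and $\epsilon=1$. A packing argument shows that $1.39$ questions per bit of $\theta$ are necessary. The standard analysis of the exponential mechanism shows that about $3.16$ suffice, and randomized response needs $6.25$. To our knowledge, the optimal constant was unknown even in this case. We show that it is $1.82\ldots$, and we determine it for all finite channels. Appendix B reviews related work.

**Contributions.**

**1. Lower bound for adaptive strategies.** No $\epsilon$-DP strategy exceeds the rate $C_\epsilon(W)$ defined in Eq. (2) (Theorem 2).

**2. Selection with the full privacy budget.** When few hypotheses can score well on any one dataset, scores of sensitivity $\epsilon$ can be used under $\epsilon$-DP without being halved (Theorem 3).

**3. Optimal query complexity.** Non-adaptive questions attain $C_\epsilon(W)$, and they can do so in time polynomial in $\log M$. For binary symmetric noise we also find the exact second-order term (Theorem 6).

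**4. Structured questions and approximate DP.** We obtain exact leading constants for parity learning and sparse group testing (Theorems 7 and 8), and a strict gap for comparisons (Theorem 9). We also find the optimal non-adaptive rate for binary symmetric noise under $(\epsilon,\delta)$-DP (Theorem 10).

## 2 Background: Twenty Questions under Differential Privacy

**Twenty Questions.** Let $\mathcal X$ and $\mathcal Y$ be finite sets. A channel $W=(W_x)_{x\in\mathcal X}$ is a known family of distributions on $\mathcal Y$. In round $t\le n$, the learner uses past answers and its own randomness to choose a question $a_t:[M]\to\mathcal X$. A new respondent answers $Y_t\sim W_{a_t(\theta)}$. The learner then outputs $\hat\theta\in[M]\cup\{\bot\}$, where $\bot$ counts as an error. A strategy is *$\beta$-correct* if $\mathbb P_\theta(\hat\theta\ne\theta)\le\beta$ for all $\theta$.

**Privacy.** The transcript is $\tau=(a_1,\dots,a_n,\hat\theta)$. Let $\pi(\tau\mid y)$ be the probability that the strategy produces $\tau$ when it is fed the fixed string $y\in\mathcal Y^n$. Conditioning on the learner's randomness gives
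$$\mathbb P_\theta(\tau,y)=\pi(\tau\mid y)\prod_{t=1}^nW_{a_t(\theta)}(y_t).\tag{1}$$

**Definition ($\epsilon$-DP).** Two datasets are *neighbors* if they differ in one record. A strategy is $\epsilon$-DP if $\pi(\tau\mid y)\le e^\epsilon\pi(\tau\mid y')$ for all $\tau$ and all neighbors $y,y'$.

**Main Goal.** Find the least number $n^\star(M,\beta)$ of questions used by a $\beta$-correct $\epsilon$-DP strategy. We also write $M^\star(n,\beta)$ for the largest $M$ that $n$ questions can handle.

**Notation.** Logarithms are natural, $h$ is the binary entropy, $\Phi$ is the standard normal distribution function, and $\mathrm{dist}$ is the Hamming distance. We write $Pg=\sum_yP(y)g(y)$, $\mathrm{osc}(g)=\max g-\min g$ and $\sigma(v)=1/(1+e^{-v})$. The channel $\mathrm{BSC}(q)$ flips a bit with probability $q\in[0,1/2)$. In asymptotic statements, $W$, $\epsilon>0$ and $\beta\in(0,1)$ are fixed.

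## 3 Lower Bound on the Query Complexity

We use the divergence of Azize et al. [2025],
$$D_\epsilon(P,Q)=\min_V\{\epsilon\,\mathrm{TV}(P,V)+\mathrm{KL}(V\|Q)\},$$
where $V$ ranges over distributions on $\mathcal Y$. Define the *private capacity*
$$C_\epsilon(W)=\min_Q\max_{x\in\mathcal X}D_\epsilon(W_x,Q).\tag{2}$$

The role of the log-likelihood ratio is played by a clipped version of it.

**Lemma 1.** *Let $P,Q$ be distributions on $\mathcal Y$, and read $P/Q$ as $+\infty$ where $Q$ vanishes. For some $b\in[-\epsilon,0]$, the projection $f$ of $\log(P/Q)$ onto $[b,b+\epsilon]$ satisfies $Qe^f=1$. Moreover:*

1. *$P$ and $V(y)=Q(y)e^{f(y)}$ have a coupling on whose support $f(y)=f(z)+\epsilon\mathbf 1\{y\ne z\}$.*
2. *$D_\epsilon(P,Q)=Pf\ge Pg-\log Qe^g$ for every $g$ with $\mathrm{osc}(g)\le\epsilon$.*

We call $f$ the *clipped ratio* of $P$ to $Q$.

**Theorem 2.** *Fix any $Q$, let $f_x$ be the clipped ratio of $W_x$ to $Q$, and let $S_\theta=\sum_tf_{a_t(\theta)}(Y_t)$. Every $\beta$-correct $\epsilon$-DP strategy satisfies*
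$$1-\beta\le\max_\theta\mathbb P_\theta(S_\theta>\gamma)+e^\gamma/M\qquad\text{for all }\gamma\in\mathbb R.\tag{3}$$
*Consequently, with $\ell=\log\frac2{1-\beta}$,*
$$\log M\le nC_\epsilon(W)+\epsilon\sqrt{n\ell/2}+\ell.$$

**Comments.** (a) Choosing $V=W_x$ bounds $C_\epsilon(W)$ by the Shannon capacity. Choosing $V=Q$ gives the packing bound $\epsilon\min_Q\max_x\mathrm{TV}(W_x,Q)$.

(b) For $\mathrm{BSC}(q)$, the uniform $Q$ is optimal by symmetry and convexity. Put $\epsilon_q=\min\{\epsilon,\log\frac{1-q}q\}$, with $\epsilon_0=\epsilon$. The clipped ratio and the capacity are
$$f_x(y)=\log\frac2{1+e^{-\epsilon_q}}-\epsilon_q\mathbf 1\{y\ne x\},\qquad C_\epsilon(q)=\log\frac2{1+e^{-\epsilon_q}}-q\epsilon_q.\tag{4}$$

(c) Eq. (4) has two regimes. It equals the Shannon capacity $\log2-h(q)$ exactly when $\epsilon\ge\log\frac{1-q}q$. As $\epsilon\to0$, it is asymptotic to $\epsilon(1/2-q)$.

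**Proof Sketch and Techniques.** We couple each answer to a virtual answer, pay $\epsilon$ for each disagreement, and then change the law of the virtual answers to $Q$. This is the coupling and change of measure of Jourdan and Azize [2025]. Their KL bound and Fano's inequality already give the first-order converse when $\beta\to0$. Lemma 1 identifies the cost on every sample path with $S_\theta$, which yields Eq. (3) and the second-order term. The proof is in Appendix C.

## 4 Private Selection Rule

Let $s_1,\dots,s_M$ be scores of *sensitivity* $\epsilon$: each changes by at most $\epsilon$ between neighbors. Sampling $\theta$ with probability proportional to $e^{s_\theta}$ is guaranteed to be only $2\epsilon$-DP, because the normalizer also changes [McSherry and Talwar, 2007]. Halving the sensitivity would replace $C_\epsilon$ by $C_{\epsilon/2}$.

Our rule has no normalizer, and it sends the unused probability to $\bot$. It requires the following condition, for some $\Lambda\ge1$:
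$$\sum_\theta\min\{1,e^{s_\theta(y)}\}\le\Lambda\qquad\text{for every dataset }y.\tag{5}$$
For $\eta\in(0,1/2]$, define the margins and three constants
$$m_\theta=s_\theta-\max\Big\{0,\max_{\theta'\ne\theta}s_{\theta'}\Big\},$$
$$L=\log\frac{\Lambda}{\eta\tanh(\epsilon/4)},\qquad B=\log\frac{1-\eta}\eta,\qquad\Gamma=4\log\frac{\Lambda}{\eta^2\tanh(\epsilon/4)}.$$
The rule outputs each $\theta$ with probability
$$\sigma\big(\min\{s_\theta,\ m_\theta/4,\ L+B\}-L\big),\tag{6}$$
and it outputs $\bot$ otherwise.

**Theorem 3.** *On any space of datasets, suppose the scores have sensitivity $\epsilon$ and satisfy Eq. (5). Then rule (6) is well defined and $\epsilon$-DP. It outputs $\theta$ with probability $1-\eta$ whenever $m_\theta\ge\Gamma$.*

**Proof Sketch.** The logarithm of (6) has sensitivity $\epsilon$, so only the output $\bot$ needs attention. At most one hypothesis has a positive margin, and Eq. (5) makes the total probability of the others negligible. The probability of $\bot$ is therefore close to a logistic function of one margin. Appendix D gives the details.

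## 5 Random Query Rule

The questions and scores come from the dual of Eq. (2).

**Lemma 4.** *There are a distribution $p$ on $\mathcal X$ and functions $g_x:\mathcal Y\to[-\epsilon,\epsilon]$ with $\mathrm{osc}(g_x)\le\epsilon$ such that*
$$\sum_xp(x)W_xg_x=C_\epsilon(W),\qquad\sum_xp(x)e^{g_x(y)}\le1\quad\text{for all }y\in\mathcal Y.$$

For $\mathrm{BSC}(q)$, we take $p$ uniform and $g_x=f_x$ from Eq. (4).

> **Algorithm 1.** Input: $n$, $M$ and $\eta\in(0,1/2]$.
> 1. Draw all values $a_t(\theta)$ independently from $p$, and ask $a_1,\dots,a_n$.
> 2. Set $s_\theta(y)=\sum_tg_{a_t(\theta)}(y_t)-\log M$ and $\Lambda=n\log|\mathcal Y|+2+\log(1/\eta)$.
> 3. If Eq. (5) fails for some $y\in\mathcal Y^n$, output $\bot$. This test does not use the answers.
> 4. Otherwise, apply rule (6) to the observed answers.

**Theorem 5.** *Algorithm 1 is $\epsilon$-DP. Let $(X_t,Y_t)$ be i.i.d. with law $p(x)W_x(y)$. For every $\theta$,*
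$$\mathbb P_\theta(\hat\theta\ne\theta)\le\mathbb P\Big(\sum_tg_{X_t}(Y_t)<\log M+\Gamma+\log\tfrac1\eta\Big)+3\eta.\tag{7}$$
*In particular, if $C_\epsilon(W)>0$ and $M\ge2$, the algorithm is $4\eta$-correct with*
$$n=\frac{\log M}{C_\epsilon(W)}+O\Big(\sqrt{\log M\,\log\tfrac1\eta}+\log\tfrac1\eta\Big).\tag{8}$$

Combining the two bounds gives our main result.

**Theorem 6.** *Suppose $C_\epsilon(W)>0$.*

*(a) $n^\star(M,\beta)=\log M/C_\epsilon(W)+O(\sqrt{\log M})$, and non-adaptive questions suffice.*

*(b) For $\mathrm{BSC}(q)$,*
$$\log M^\star(n,\beta)=nC_\epsilon(q)-\epsilon_q\sqrt{nq(1-q)}\;\Phi^{-1}(1-\beta)+O(\log n).$$

*(c) Some non-adaptive $\epsilon$-DP strategy has error $o(1)$ with $(1+o(1))\log M/C_\epsilon(W)$ questions. Evaluating its questions and decoding the answers take $(\log M)^{O(1)}$ real-arithmetic operations.*

The results of this section are proved in Appendix E.

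## 6 Structured Questions and Approximate Privacy

**Parities.** The learner receives $n$ independent examples $(x_t,y_t)$. Here $x_t$ is uniform on $\mathbb F_2^d$, and $y_t$ is $\langle\theta,x_t\rangle$ passed through $\mathrm{BSC}(q)$. It must output $\theta$ with probability at least $1-\beta$. Under *label privacy* [Chaudhuri and Hsu, 2011], neighbors differ in one label. Under the standard *example privacy*, they differ in one whole example.

**Theorem 7.** *The optimal sample complexity is $d\log2/C_\epsilon(q)+O(\sqrt d)$ in each of the following cases:*

*(a) label privacy, for any $q\in[0,1/2)$;*

*(b) example privacy, for $q=0$.*

Part (b) fixes the constant in the $O(d/\epsilon)$ bound of Kasiviswanathan et al. [2011] for uniform examples. Their learner runs in polynomial time, whereas ours does not. The difficulty in (b) is that Eq. (5) must also hold for adversarial vectors $x_t$. Appendix F handles this by counting only agreements on nearly independent vectors.

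**Group Testing.** Among $N$ items, a known number $k\ge1$ are defective. A test reports, through $\mathrm{BSC}(q)$, whether a chosen pool contains a defective. The protected records are the test outcomes.

**Theorem 8.** *If $\log k=o(\log N)$, then $\beta$-correct $\epsilon$-DP recovery of the defective set needs $(1+o(1))k\log N/C_\epsilon(q)$ tests. This number is attained in two rounds.*

**Comparisons.** Without privacy, questions of the form "is $\theta>j$?" attain the capacity of the binary symmetric channel [Burnashev and Zigangirov, 1974]. Under privacy they fail to do so even with truthful answers.

**Theorem 9.** *Let $q=0$. For each $\epsilon>0$ there is $\gamma>0$ such that, for all large $n$, every $\beta$-correct $\epsilon$-DP strategy that uses only comparisons satisfies*
$$(1-\beta)\log M\le n(C_\epsilon(0)-\gamma)+\log2.$$

**Approximate DP.** Finally, consider non-adaptive strategies for $\mathrm{BSC}(q)$ whose decoder $K$ is $(\epsilon,\delta)$-DP for every realization of the questions. This means that $K(E\mid y)\le e^\epsilon K(E\mid y')+\delta$ for all output sets $E$ and all neighbors $y,y'$.

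**Theorem 10.** *Let $\delta=e^{-cn}$ and $M=\lceil e^{Rn}\rceil$, with $c,R>0$, and let*
$$R^\star=\max\big\{C_\epsilon(q),\ \log2-h(\min\{q+c/\epsilon,\,1/2\})\big\}.$$
*The optimal error tends to $0$ if $R<R^\star$, and to $1$ if $R>R^\star$.*

Thus the rate approaches the Shannon capacity as $c\to0$, and it equals the pure-DP capacity once $c$ is large enough.

## 7 Conclusion

The rate of identification under pure DP is the private capacity $C_\epsilon(W)$. Adaptivity does not increase it, and a selection rule without a normalizer attains it. Parity questions and adaptive pooled tests also attain it, while comparisons do not.

Three questions remain open. Theorem 9 does not identify the optimal constant for comparisons. For noisy parities under example privacy, we have the lower bound but no matching learner. We also do not know whether Theorem 7(b) can be attained in polynomial time.

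## A Outline

Appendix B discusses earlier work. Appendices C, D and E prove the results of Sections 3, 4 and 5. Appendices F to I prove Theorems 7 to 10. In the proofs, $C$ denotes the private capacity of the channel under consideration.

## B Related Work

**Private Testing and Selection.** Canonne et al. [2019] characterize private testing between two distributions up to constants. They use a clipped log-likelihood ratio, a statistic that goes back to Huber [1965]. For many hypotheses, private hypothesis selection [Bun et al., 2019] gives upper bounds, while packing [Hardt and Talwar, 2010] and the private Fano inequality [Acharya et al., 2021] give lower bounds. These results do not determine the leading constant.

Releasing a winner only when its margin is large is the idea behind propose-test-release [Dwork and Lei, 2009] and the large margin mechanism [Chaudhuri et al., 2014]. Both give approximate DP, whereas Theorem 3 gives pure DP.

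**Coding Techniques.** Eqs. (3) and (7) are private counterparts of the bounds of Verdú and Han [1994] and Shannon [1957]. Theorem 6(b) parallels the expansions of Strassen [1962] and Polyanskiy et al. [2010]. Eq. (5) is a weighted form of list decodability [Elias, 1957].

We borrow concatenation from Forney [1966] and the linear-independence argument in Appendix F from Zyablov and Pinsker [1981]. In group testing, isolating defectives and locating each with a code appears in Cai et al. [2013], and itemwise thresholding appears in Chan et al. [2011].

**Other Notions of Privacy.** Tsitsiklis et al. [2018] and Sun and Zhou [2026] hide the target from an observer of the questions. Rassouli and Varasteh [2026] use channel noise to protect a transmitted value. We publish the target and protect the individual answers.

## C Lower Bound

**Proof of Lemma 1.** The quantity $Qe^f$ is continuous in $b$. It is at most $1$ at $b=-\epsilon$ and at least $1$ at $b=0$, so some $b$ makes it equal to $1$.

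If $P(y)>V(y)$, then $f(y)=b+\epsilon$. If $P(z)<V(z)$, then $f(z)=b$. Every pair $y\ne z$ in the support of a maximal coupling satisfies both conditions, which proves part 1.

Taking expectations under this coupling gives
$$Pf=\epsilon\,\mathrm{TV}(P,V)+\mathrm{KL}(V\|Q)\ge D_\epsilon(P,Q).$$
Conversely, for any $V'$ and any $g$ with $\mathrm{osc}(g)\le\epsilon$, the variational formula for KL gives
$$Pg\le\epsilon\,\mathrm{TV}(P,V')+V'g\le\epsilon\,\mathrm{TV}(P,V')+\mathrm{KL}(V'\|Q)+\log Qe^g.$$
Hence $Pg-\log Qe^g\le D_\epsilon(P,Q)$. Taking $g=f$ completes part 2. ∎

**Proof of Theorem 2.** Let $J_x$ be the coupling of $W_x$ and $V_x(y)=Q(y)e^{f_x(y)}$ from Lemma 1. Let $\mathbb P_Q$ be the law of the transcript when the answers are i.i.d. from $Q$. Fix $\theta$ and $\tau$, and write $x_t=a_t(\theta)$.

Applying the definition of DP repeatedly gives $\pi(\tau\mid y)e^{-\epsilon\,\mathrm{dist}(y,z)}\le\pi(\tau\mid z)$. By Eq. (1) and Lemma 1,
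$$\begin{aligned}\sum_y\mathbb P_\theta(\tau,y)e^{-S_\theta}&=\sum_{y,z}\pi(\tau\mid y)e^{-\epsilon\,\mathrm{dist}(y,z)}\prod_tJ_{x_t}(y_t,z_t)e^{-f_{x_t}(z_t)}\\&\le\sum_z\pi(\tau\mid z)\prod_tV_{x_t}(z_t)e^{-f_{x_t}(z_t)}=\mathbb P_Q(\tau).\end{aligned}$$
Summing over transcripts with $\hat\theta=\theta$ gives
$$\mathbb P_\theta(\hat\theta=\theta,\ S_\theta\le\gamma)\le e^\gamma\,\mathbb P_Q(\hat\theta=\theta).$$
Averaging over $\theta$ proves Eq. (3).

Now let $Q$ attain the minimum in Eq. (2). Given the past and the current question, each increment of $S_\theta$ has mean at most $C$ and lies in an interval of length $\epsilon$. By the Azuma–Hoeffding inequality, $\gamma=nC+\epsilon\sqrt{n\ell/2}$ satisfies $\mathbb P_\theta(S_\theta>\gamma)\le e^{-\ell}=(1-\beta)/2$. Eq. (3) then gives $\log M\le\gamma+\ell$. ∎

## D Privacy Analysis

**Proof of Theorem 3.** Each margin has sensitivity $2\epsilon$, so the argument of $\sigma$ in Eq. (6) has sensitivity at most $\epsilon$. Since $\log\sigma$ is $1$-Lipschitz, the probability of each $\theta$ changes by a factor of at most $e^\epsilon$ between neighbors.

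Call $\theta$ the *leader* if $m_\theta>0$. There is at most one leader. Since $\sigma(v)\le e^v$, every other hypothesis has probability at most $e^{-L}\min\{1,e^{s_\theta}\}$. By Eq. (5), the non-leaders have total probability at most
$$\kappa=\Lambda e^{-L}=\eta\tanh(\epsilon/4).$$

Let $m^+=\max\{0,\max_\theta m_\theta\}$, and define
$$u=\sigma\big(L-\min\{m^+/4,\ L+B\}\big)\ge\sigma(-B)=\eta.$$
Let $p_\bot$ be one minus the sum of the probabilities in Eq. (6). There are two cases.

- If $\theta$ is a leader, then $s_\theta\ge m_\theta\ge m_\theta/4$, so its probability is $1-u$. Hence $p_\bot\in[u-\kappa,u]$.
- If there is no leader, then $p_\bot$ and $u=\sigma(L)$ both lie in $[1-\kappa,1]$.

In both cases,
$$|p_\bot-u|\le\kappa\le u\tanh(\epsilon/4).$$
Thus $p_\bot>0$, and the rule is well defined. The function $\log u$ has sensitivity $\epsilon/2$, so for neighbors $y,y'$,
$$\frac{p_\bot(y)}{p_\bot(y')}\le e^{\epsilon/2}\,\frac{1+\tanh(\epsilon/4)}{1-\tanh(\epsilon/4)}=e^\epsilon.$$
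This proves privacy. Finally, $\Gamma\ge4(L+B)$. If $m_\theta\ge\Gamma$, then $\theta$ has probability $\sigma(B)=1-\eta$. ∎

## E Upper Bound

**Proof of Lemma 4.** Let $\mathcal G$ be the compact convex set of functions $g:\mathcal Y\to[-\epsilon,\epsilon]$ with $\mathrm{osc}(g)\le\epsilon$. Lemma 1 and the inequality $\log v\le v-1$ give
$$D_\epsilon(P,Q)=\max_{g\in\mathcal G}\{Pg-Qe^g+1\},$$
and every maximizer has $Qe^g=1$. In particular, $D_\epsilon$ is convex and continuous in $Q$. By the minimax theorem, some $p$ satisfies $\min_Q\sum_xp(x)D_\epsilon(W_x,Q)=C$.

The function
$$F(g,Q)=\sum_xp(x)\big(W_xg_x-Qe^{g_x}+1\big)$$
is continuous, concave in $g\in\mathcal G^{\mathcal X}$, and affine in $Q$. It therefore has a saddle point $(g,Q')$, with value $C$.

Since $g$ maximizes $F(\cdot,Q')$, we have $Q'e^{g_x}=1$ whenever $p(x)>0$. Hence $\sum_xp(x)W_xg_x=C$. Since $Q'$ minimizes $F(g,\cdot)$, the point mass at any $y$ gives a value of at least $C$. This says that $\sum_xp(x)e^{g_x(y)}\le1$. ∎

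**Proof of Theorem 5.** The questions are drawn without using the answers, and the scores have sensitivity $\epsilon$. For each realization of the questions, the decoder is either constant or covered by Theorem 3. The algorithm is therefore $\epsilon$-DP.

Fix $y$. Lemma 4 gives $\mathbb Ee^{s_\theta(y)}\le1/M$. The left side $Z(y)$ of Eq. (5) is thus a sum of independent $[0,1]$-valued variables with total mean at most $1$. Hence $\mathbb Ee^{Z(y)}\le e^{e-1}$, and
$$\mathbb P\big(\exists y:\ Z(y)>\Lambda\big)\le|\mathcal Y|^ne^{e-1-\Lambda}\le\eta.\tag{9}$$

Let $\theta$ be the target. For $\theta'\ne\theta$, the values $a_t(\theta')$ are independent of the answers, so $\sum_{\theta'\ne\theta}\mathbb Ee^{s_{\theta'}(Y)}\le1$. By Markov's inequality, all wrong scores are at most $\log(1/\eta)$, except with probability $\eta$. If also $s_\theta(Y)\ge\Gamma+\log(1/\eta)$, then $m_\theta\ge\Gamma$, and rule (6) fails with probability $\eta$. A union bound proves Eq. (7).

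By Hoeffding's inequality, the first term in Eq. (7) is at most $\eta$ once
$$nC\ge\log M+\Gamma+\log(1/\eta)+\epsilon\sqrt{2n\log(1/\eta)}.$$
Since $\Gamma=O(\log n+\log(1/\eta))$, Eq. (8) follows. ∎

**Proof of Theorem 6.** Part (a) follows from Theorem 2 and Eq. (8).

For (b), take $f_x=g_x$ from Eq. (4). Whatever the questions, the sums in Eqs. (3) and (7) both have the law of
$$n\log\frac2{1+e^{-\epsilon_q}}-\epsilon_q\,\mathrm{Bin}(n,q).$$
Use $\gamma=\log(M/n)$ in Eq. (3) and $\eta=1/n$ in Eq. (7). The thresholds are then $\log M+O(\log n)$, and the additive errors are $O(1/n)$. If $q>0$, the Berry–Esseen theorem gives the claim. If $q=0$, the sum is the constant $nC$.

For (c), let $b=\lceil\log_2M\rceil$ and $k=\lceil\log_2b\rceil$. Write $\theta$ as $N_0=\lceil b/k\rceil$ symbols of $\mathbb F_{2^k}$. Encode them with a Reed–Solomon code of length $N=\lceil N_0/(1-4/k)\rceil$, which is at most $2^k$ for large $b$.

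Learn each code symbol with an independent copy of Algorithm 1 that has error at most $1/k$, replacing $\bot$ by an arbitrary symbol. By Eq. (8), each copy uses $(1+o(1))k\log2/C$ questions. The copies use disjoint answers, so the whole strategy is $\epsilon$-DP.

By a Chernoff bound, more than $2N/k$ symbols are wrong with probability at most $e^{-N/(3k)}=o(1)$. Reed–Solomon decoding corrects any number of errors up to $(N-N_0)/2\ge2N/k$ in polynomial time. Each copy enumerates only $2^k|\mathcal Y|^{O(k)}=b^{O(1)}$ pairs of a symbol and an answer string. ∎

## F Parities

A label-private learner defines an $\epsilon$-DP strategy: draw the $x_t$ and ask $a_t(\theta)=\langle\theta,x_t\rangle$. Example privacy implies label privacy. Both lower bounds in Theorem 7 therefore follow from Theorem 2 with $M=2^d$.

For the upper bounds, let $n=\lceil d\log2/C+A\sqrt d\,\rceil$, where $A$ is a sufficiently large constant, and let $d$ be large.

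### F.1 Label Privacy

Let $X$ be the matrix with rows $x_t$, and use the scores $s_\theta(y)=\sum_tf_{\langle\theta,x_t\rangle}(y_t)-d\log2$ from Eq. (4).

**Counting codewords in a ball.** For $0\le r\le n$, let $b_r=\mathbb P(\mathrm{Bin}(n,1/2)\le r)$. Fix a subspace $U_r\subseteq\mathbb F_2^d$ of largest dimension such that $|U_r|b_r\le2^{-\sqrt n}$. If none exists, take $U_r=\{0\}$. In either case, $U_r$ has at most $1+2^{\sqrt n+1}2^db_r$ cosets.

Let $k=\lceil2\sqrt n\rceil$. The matrix $X$ maps linearly independent vectors to independent uniform strings. Hence the probability that some ball of radius $r$ contains the images of $k$ independent vectors of $U_r$ is at most $2^n2^{-k\sqrt n}\le2^{-n}$.

Outside these $n+1$ events, at most $2^k$ elements of $U_r$ map into any ball of radius $r$. By translation, the same holds for every coset. Therefore, for all $y$ and $r$,
$$\#\{\theta:\mathrm{dist}(X\theta,y)\le r\}\le2^k\big(1+2^{\sqrt n+1}2^db_r\big).\tag{10}$$

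**Verifying Eq. (5).** The quantity $\min\{1,e^{s_\theta(y)}\}$ is a non-increasing function $w_r$ of $r=\mathrm{dist}(X\theta,y)$. It satisfies $2^d\,\mathbb Ew_{\mathrm{Bin}(n,1/2)}\le1$. Multiply Eq. (10) by $w_r-w_{r+1}$, with $w_{n+1}=0$, and sum over $r$. This gives Eq. (5) with $\Lambda=2^k(1+2^{\sqrt n+1})$.

**Accuracy.** Run steps 3 and 4 of Algorithm 1 with this $\Lambda$ and $\eta=\beta/4$, so that $\Gamma=O(\sqrt n)$. For each wrong $\theta'$, the distance $\mathrm{dist}(X\theta',Y)$ is $\mathrm{Bin}(n,1/2)$, so $\mathbb Ee^{s_{\theta'}}=2^{-d}$. The Markov and Hoeffding steps in the proof of Theorem 5 now apply unchanged. They give error at most $\beta$ for large $A$. ∎

### F.2 Example Privacy

Here $q=0$ and $C=\log\frac2{1+e^{-\epsilon}}$. Strict concavity gives $\log(1+v)>v\log2$ for $v\in(0,1)$. Taking $v=e^{-\epsilon}$, we obtain
$$\lim d/n=C/\log2<1-e^{-\epsilon}.\tag{11}$$

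**Scores.** Let $b=\sqrt{2n}$ and $j=\lceil n^{2/3}\rceil$. The rank of $I\subseteq[n]$ is the rank of $(x_t)_{t\in I}$. Call $S\subseteq[n]$ *generic* if every $I\subseteq S$ satisfies:

1. if $|I|\le d$, then $I$ has rank at least $|I|-b$;
2. if $|I|\ge n-2j$, then $I$ has rank $d$.

Let $r_\theta$ be the largest size of a generic set on which $\theta$ fits every label. Subsets of generic sets are generic, so replacing one example changes $r_\theta$ by at most one. Take $\Lambda=2$ and $\eta=1/n$, so that $\Gamma=O(\log n)$. The scores
$$s_\theta=\Gamma-\epsilon(n-r_\theta)$$
have sensitivity $\epsilon$.

**Verifying Eq. (5).** Fix an arbitrary dataset. At most one $\theta$ has $r_\theta\ge n-j$. Indeed, two such hypotheses would agree on a generic set of size at least $n-2j$, which has rank $d$.

Let $N_r=\#\{\theta:r_\theta=r\}$, and choose one largest generic set for each $\theta$. A generic set of size $i\le d$ is fitted by at most $2^{d-i+b}$ hypotheses. Counting the $i$-element subsets of the chosen sets gives
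$$N_r\binom ri\le\binom ni2^{d-i+b}\qquad(0\le i\le d).\tag{12}$$
Put $r_0=d/(1-e^{-\epsilon})$. We treat two ranges of $r$.

*Case $r\le r_0$.* Let $\lambda=e^\epsilon-1$. Multiply Eq. (12) by $\lambda^i$ and sum over $i\le d$:
$$N_re^{\epsilon r}\,\mathbb P\big(\mathrm{Bin}(r,1-e^{-\epsilon})\le d\big)\le2^{d+b}(1+\lambda/2)^n.$$
The binomial has mean at most the integer $d$, so its median is at most $d$ and the probability is at least $1/2$. Since $(1+\lambda/2)e^{-\epsilon}=e^{-C}$,
$$N_re^{-\epsilon(n-r)}\le2^{b+1}2^de^{-nC}.$$

*Case $r_0<r<n-j$.* Taking $i=d$ in Eq. (12) gives
$$N_r\le2^b\prod_{v=r+1}^n\frac v{v-d}.$$
Every factor is at most $e^\epsilon$, because $v>r_0$. By Eq. (11), the last $j$ factors are at most $e^{\epsilon-c}$ for some constant $c>0$. Hence
$$N_re^{-\epsilon(n-r)}\le2^be^{-cj}.$$

Adding the contributions,
$$\sum_\theta\min\{1,e^{s_\theta}\}\le1+ne^\Gamma2^{b+1}\big(2^de^{-nC}+e^{-cj}\big)\le2.$$
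The last step holds for large $A$ and $d$, since $2^de^{-nC}\le e^{-AC\sqrt d}$ and $b+\Gamma=O(\sqrt d)$. By Theorem 3, rule (6) is $\epsilon$-DP with respect to whole examples.

**Accuracy.** We show that $[n]$ is generic with probability $1-o(1)$.

If condition 1 fails, there are sets $J\subseteq I$ with $|I|-|J|>b$ and $d-|J|>b$, such that the vectors indexed by $I$ lie in the span of those indexed by $J$. For a fixed pair, this has probability at most $2^{-b^2}=4^{-n}$. There are at most $3^n$ pairs.

If condition 2 fails, some nonzero vector is orthogonal to all but at most $2j$ of the $x_t$. This has probability at most $2^d\,\mathbb P(\mathrm{Bin}(n,1/2)\le2j)=2^{d-n+o(n)}=o(1)$.

When $[n]$ is generic, the target has score $\Gamma$, and every other score is at most $\Gamma-\epsilon j<0$. The target has margin $\Gamma$ and is output with probability $1-1/n$. ∎

## G Group Testing

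**Proof of Theorem 8.** The lower bound is Theorem 2 with $\log M=\log\binom Nk=(1-o(1))k\log N$.

*Round 1.* Assign the items independently and uniformly to $H=\lceil k^2\log N\rceil$ buckets. With probability $1-o(1)$, no two defectives share a bucket. Form each pool by including each bucket independently with probability $1/(2k)$. Flip each outcome with probability $1/(1+e^\epsilon)$. This step is $\epsilon$-DP, and the overall noise level is a constant $q'<1/2$.

A test containing a given defective bucket is reported positive with probability $1-q'$. A test containing a given clean bucket is reported positive with probability at most $1/2$. Select the buckets whose fraction of positive tests exceeds the midpoint of these two values. By Chernoff bounds and a union bound, $O(k\log H)=o(k\log N)$ tests classify all buckets correctly with probability $1-o(1)$. Output $\bot$ unless exactly $k$ buckets are selected.

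*Round 2.* If a bucket contains one defective, pools inside it realize every yes/no question about that item. Run Algorithm 1 in each selected bucket, with $M=N$ and $\eta=1/(k\log N)$. By Eq. (8), each run takes $(1+o(1))\log N/C$ tests, and all runs succeed with probability $1-o(1)$.

Each outcome enters exactly one $\epsilon$-DP step. The second-round pools depend on first-round outcomes only through their randomized versions. The transcript is therefore $\epsilon$-DP. ∎

## H Comparisons

**Proof of Theorem 9.** Let $\theta$ be uniform. Let $j_t$ be the threshold of question $t$, and set $x_t=1$ if $\theta>j_t$ and $x_t=-1$ otherwise. Define virtual answers $z_t=x_t\zeta_t$. The signs $\zeta_t$ are i.i.d., independent of $(\theta,\tau)$, and equal to $-1$ with probability $1/(1+e^\epsilon)$. Their mean is $\rho=\tanh(\epsilon/2)$.

**Predictable virtual answers reduce the rate.** Let $Q_t$ be the conditional law of $z_t$ given $(a_{\le t},z_{<t})$, defined arbitrarily on null histories. Let
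$$\Delta_t=\log2-H(z_t\mid a_{\le t},z_{<t}),$$
where $H$ is entropy, and let $\bar\Delta$ be the average of the $\Delta_t$. Privacy gives
$$\mathbb P_\theta(\tau,z)=\frac{\pi(\tau\mid x)\,e^{-\epsilon\,\mathrm{dist}(x,z)}}{(1+e^{-\epsilon})^n}\le\frac{\pi(\tau\mid z)}{(1+e^{-\epsilon})^n}.$$
The measure $\mathbb P'(\tau,z)=\pi(\tau\mid z)\prod_tQ_t(z_t\mid a_{\le t},z_{<t})$ is the law of a run against answers drawn from the $Q_t$. It does not depend on $\theta$, so
$$I(\theta;\tau)\le\mathbb E\log\frac{\mathbb P_\theta(\tau,z)}{\mathbb P'(\tau,z)}\le n(C-\bar\Delta).\tag{13}$$

**Unpredictable virtual answers force the questions to reveal the true answers.** Let $b_t=\mathbb E[z_t\mid a_{\le t},z_{<t}]$. Pinsker's and Jensen's inequalities give $\mathbb E|b_t|\le\sqrt{2\Delta_t}$. Also,
$$\mathbb E[b_t\mid a_{\le t}]=\rho\,\mathbb E[x_t\mid a_{\le t}],\qquad\mathbb E[b_tz_{t-1}\mid a_{\le t}]=\rho^2\,\mathbb E[x_tx_{t-1}\mid a_{\le t}].$$
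Hence $\mathbb E[x_t\mid a_{\le t}]$ and $\mathbb E[x_tx_{t-1}\mid a_{\le t}]$ both have $L^1$ norm at most $e_t=\rho^{-2}\sqrt{2\Delta_t}$.

For $t\ge2$, let $v_t=1$ if $j_t>j_{t-1}$, and $v_t=-1$ otherwise. Because the questions are comparisons, $x_{t-1}=-v_t$ implies $x_t=-v_t$. Thus $(1-v_tx_{t-1})(1+v_tx_t)=0$, which rearranges to
$$2\cdot\mathbf 1\{x_{t-1}\ne v_t\}=x_tx_{t-1}-v_tx_t.$$
Since $v_t$ is a function of $a_{\le t}$, it follows that $\mathbb P(x_{t-1}\ne v_t)\le e_t$.

Fano's inequality and $h(p)\le2\sqrt p$ give $H(x_{t-1}\mid a_{\le t})\le2\sqrt{e_t}$. Concavity of $h$ gives $H(x_{t-1}\mid a_{\le t-1})\ge(1-e_{t-1})\log2$. As $x_{t-1}$ is a function of $\theta$ and $a_{t-1}$,
$$I(\theta;a_t\mid a_{\le t-1})\ge(1-e_{t-1})\log2-2\sqrt{e_t}.$$
Sum over $t\ge2$ and apply Jensen's inequality. With $\bar e=\rho^{-2}\sqrt{2\bar\Delta}$,
$$I(\theta;\tau)\ge(n-1)\log2-n\big(\bar e+2\sqrt{\bar e}\big).$$

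**Combining the bounds.** Eq. (13) gives $I(\theta;\tau)\le nC$, and $C<\log2$. For large $n$, we must therefore have $\bar e+2\sqrt{\bar e}\ge(\log2-C)/2$. This forces $\bar\Delta\ge\gamma$ for some $\gamma>0$ that depends only on $\epsilon$. Eq. (13) and Fano's inequality $I(\theta;\tau)\ge(1-\beta)\log M-\log2$ complete the proof. ∎

## I Approximate Privacy

Write $x(\theta)\in\{0,1\}^n$ for the string of truthful answers under $\theta$.

**Achievability in Theorem 10.** Rates below $C$ are covered by Theorem 5. Suppose instead that $q+c/\epsilon<1/2$ and $R<\log2-h(q+c/\epsilon)$. Choose $\gamma>0$ such that $\rho=q+c/\epsilon+2\gamma$ satisfies $\rho<1/2$ and $R<\log2-h(\rho)$.

Draw the strings $x(\theta)$ independently and uniformly. The *list* of $y$ is the set of $\theta$ with $\mathrm{dist}(x(\theta),y)\le\rho n$. Its expected size is $o(1)$. As in Eq. (9), with $\eta=1/n$, every list has size at most $\Lambda=O(n)$ with probability $1-o(1)$. If this fails, always output $\bot$. Otherwise, use rule (6) with the scores
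$$s_\theta(y)=\epsilon\big((q+\gamma)n-\mathrm{dist}(x(\theta),y)\big),$$
but give probability zero to hypotheses outside the list.

A leader has a positive score, so it belongs to the list. The non-leaders in the list have total probability at most $\Lambda e^{-L}$. The analysis of $\bot$ in Appendix D is therefore unchanged.

For a hypothesis, the ratio bound between neighbors $y,y'$ can fail only if it is in the list of $y$ and not in that of $y'$. Its probability at $y$ is then at most $e^{s_\theta(y)}\le e^{\epsilon-cn-\epsilon\gamma n}$. There are at most $\Lambda$ such hypotheses, so their total probability is at most $\delta$ for large $n$. This proves privacy.

With probability $1-o(1)$, the target has score at least $\epsilon\gamma n/2\ge\Gamma$ and no other hypothesis is in the list. The target then has margin at least $\Gamma$, which proves accuracy.

**Converse in Theorem 10.** Fix the questions and a decoder $K$. Let $A_r$ be the average of $K(\theta\mid y)$ over uniform $\theta$ and uniform $y$ at distance $r$ from $x(\theta)$. The average success probability is $\mathbb EA_{\mathrm{Bin}(n,q)}$. It suffices to show that $A_{r_0}\to0$ uniformly for $|r_0-qn|\le n^{2/3}$.

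Let $N_r=\max\{1,M\binom nr2^{-n}\}$. Since $\sum_{\theta,y}K(\theta\mid y)\le2^n$, we have $A_r\le1/N_r$. For neighbors $y,y'$, privacy gives
$$\sum_\theta\big(K(\theta\mid y)-e^\epsilon K(\theta\mid y')\big)_+\le\delta.$$

For $r\le n/2$, consider the $M\binom nr(n-r)$ triples $(\theta,y,y')$ in which $y,y'$ are neighbors at distances $r$ and $r+1$ from $x(\theta)$. The average of the positive part above over these triples is at most $\delta$. There are $n2^n$ ordered pairs of neighbors, so this average is also at most $n2^n\delta/(M\binom nr(n-r))$. Hence
$$A_r\le e^\epsilon A_{r+1}+2\delta/N_r.$$

Let $v^\star=1/(1+e^{\epsilon_q})\in[q,1/2)$ and $r^\star=\max\{r_0,\lfloor v^\star n\rfloor\}$. Iterating gives
$$A_{r_0}\le\frac{e^{\epsilon(r^\star-r_0)}}{N_{r^\star}}+2\delta\sum_{r_0\le r<r^\star}\frac{e^{\epsilon(r-r_0)}}{N_r}.\tag{14}$$
Uniformly in $r$, we have $e^{\epsilon(r-r_0)}/N_r=e^{n\varphi(r/n)+o(n)}$, where
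$$\varphi(v)=\epsilon(v-q)-\max\{0,\ R-\log2+h(v)\}.$$

Eq. (4) can be rewritten as $C=\log2-h(v^\star)+\epsilon(v^\star-q)$. Thus $\varphi(v^\star)\le C-R<0$, and the first term of Eq. (14) vanishes.

For the second term, continuity of $\varphi$ reduces the task to showing that $\varphi<c$ on $[q,v^\star]$. If $v<q+c/\epsilon$, then $\varphi(v)\le\epsilon(v-q)<c$. If $q+c/\epsilon\le v\le v^\star$, then $v^\star>q$, so $\epsilon_q=\epsilon$ and $\epsilon v-h(v)$ is non-increasing on $(0,v^\star]$. Therefore
$$\varphi(v)\le c+\log2-h(q+c/\epsilon)-R<c.$$
Both terms of Eq. (14) vanish uniformly over the questions and the decoder, so the error tends to $1$. ∎
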